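# Flat Gaussians and the Limits of Moment-based Deviation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** If EM fits a Gaussian mixture to $m$ points in $\mathbb R^d$ with no constraint on the covariances, how far can the sample log likelihood be from its value over the source distribution? Telgarsky and Dasgupta bounded this deviation under moment assumptions, but only for covariances with bounded spectrum. The cost of dropping that restriction is determined here. For sources with $p>2$ moments, and with $q>1$ moments of the log inverse distance to each hyperplane, the worst-case deviation over fixed points of EM has exact order $m^{-1+\max\{1/2,\,2/p,\,(d+1)/q\}}$. The last term is caused by local maxima which rest on $d+1$ nearly coplanar points, and the sources attaining it come from the orchard problem of discrete geometry. Discarding solutions with a component of fewer than $s$ points replaces $d+1$ by $s/(s-d)$, again with a matching exponent. With fewer moments than this, there is a compactly supported density whose population likelihood is bounded, while the largest local maximum of the sample likelihood diverges and is inconsistent.

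## 1 Introduction

Let a mixture $f_\theta$ of at most $k$ Gaussians be obtained by running EM to convergence; does its likelihood on the sample predict its likelihood on the source? With $x_1,\dots,x_m$ drawn independently from $\rho$, the quantity in question is

$$
\left|\frac1m\sum_{i=1}^m\ln f_\theta(x_i)-\int\ln f_\theta(x)\,d\rho(x)\right|. \tag{1.1}
$$

Telgarsky and Dasgupta [1, Theorem 5.1] bound (1.1) by $O(m^{-1/2+3/p}\sqrt{\ln m})$ when $\rho$ has $p\ge8$ moments, with $p$ a multiple of 4. The bound is uniform over mixtures which beat a reference score and whose covariances satisfy $\sigma_1I\preceq\Sigma\preceq\sigma_2I$. Their purpose was to trade boundedness assumptions for moments, and to cover the output of heuristics.

One boundedness assumption survives in that theorem: the floor $\sigma_1$ caps the cost $\ln f_\theta$ from above. It cannot simply be deleted, since a component may then shrink onto one sample point. Such spikes are not fixed points of EM, however, and a traditional practice is to impose no floor, discard the runs which collapse, and keep the best of the rest [2, 3].

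The aim of this paper is to trade the floor for moments as well, and to show by matching lower bounds exactly how many moments the trade requires.

### 1.1 Contribution

The lower tail of $\ln f_\theta(X)$ is governed by $\|X\|$. Without a floor, the upper tail is governed by $\ln(1/\operatorname{dist}(X,H))$ for hyperplanes $H$, and the moments of its positive part will be called *flatness moments*. Given $k\ge2$, $p>2$ ordinary moments and $q>1$ flatness moments, the following hold.

- The worst-case deviation over all fixed points of EM has order $m^{-1+\max\{1/2,\,2/p,\,(d+1)/q\}}$ (Corollary 3.1). In particular, the rate $m^{-1/2}$ takes exactly $4$ ordinary moments and $2(d+1)$ flatness moments.
- The lower bound is not peculiar to bad sources. For every source, the deviation is determined by the flattest small subset of the sample, up to a factor $k-1$ and an additive sampling error (Theorem 3.2).
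- If arbitrary mixtures beating a reference score are allowed, the ceiling $\sigma_2$ is unnecessary and the floor contributes a term of exact order $\ln(1/\sigma_1)/m$ (Proposition 4.1).
- Requiring each component to own $s>d$ points changes $d+1$ to $s/(s-d)$, and this exponent is also sharp (Theorem 5.1). When $q<s/(s-d)$, a single source makes the largest admissible local maximum inconsistent (Corollary 5.3).

The appearance of $d+1$ can be seen in the plane. Place $N$ equally likely discs of radius $e^{-T}$ at the points $(t,t^3)$, with $t$ ranging over a symmetric grid. No line contains more than three centers, so a Gaussian can reach log density of order $T$ only on mass $O(1/N)$. The choice $T=N^{1/q}$ is thus compatible with $q$ moments.

A sample first hits some disc twice when $m\approx N^{1/2}$. But three centers are collinear whenever $t_1+t_2+t_3=0$, and such a triple is sampled as soon as $m\approx N^{1/3}$. A flat Gaussian through the triple gains about $3T\approx 3m^{3/q}$ in total log likelihood. The main work is to show that such a Gaussian is part of a true local maximum, and that no fixed point can overfit in any other way.

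Three limitations should be stated. The dependence of constants on $d$, $k$ and the confidence level is not tracked. For $s\ge d+2$, the bounds match only up to a factor $\exp(O(\sqrt{\ln m}))$. Lastly, the lower bounds exhibit local maxima, and do not say how often a given initialization finds them.

Section 2 fixes notation, and Section 3 treats fixed points of EM. Section 4 returns briefly to the constrained setting of [1], and Section 5 builds the hard sources. The text contains outlines, and the proofs are in the appendices.

### 1.2 Related Work

The closest work is [1], and two of its devices are reused. The first, which originates with Pollard [4], is that a good score forces one component to be well placed, and this component then dominates the tails of the cost. The second is to clamp the cost at a fixed height. The discussion in [1, Section 5] also names the two behaviors which the floor excludes, namely spikes and flat Gaussians. The extremal components here combine them, being flat and also of tiny determinant. On the $k$-means side, Bachem et al. [5] improved the rate of [1] to $m^{-1/2}$ under four moments, and Klochkov et al. [6] gave robust estimators under two. That cost has only one unbounded tail, so the present question does not arise for it.

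Local maxima supported on a few nearly coplanar points were observed by Day [7]. They are known as *spurious* maximizers, and are often screened out by their small weights [8]. The consistency theory has largely avoided them through constraints [9] or penalties [3], or has asserted that some local maximum is consistent [10]. Tanaka and Takemura [11] showed that, for well-specified univariate mixtures, a floor $\exp(-m^{u})$ with $u<1$ preserves consistency. Counting the sample points in thin intervals or slabs, as is done below, is the central step in both [11] and [3]. These works concern sources with bounded densities, and give neither uniform deviation rates nor lower bounds of the kind proved here.

Biernacki and Chrétien [12] analyze the collapse of univariate EM near a spike. Améndola, Drton and Sturmfels [13] obtain many critical points from a designed univariate sample of close pairs, which is a precursor of the construction in Appendix B.3. The bad local maxima of Jin et al. [14] are of another kind, as they are present in the population likelihood.

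The use of cubic curves to produce collinear triples goes back to Sylvester; see [15], and [16] for higher dimensions. Producing longer collinear tuples by projecting a high-dimensional lattice is an idea taken from Solymosi and Stojaković [17]. The application here needs two further properties of these configurations: control of near incidences at all scales, and enough spread that a small random sample contains a coplanar tuple.

## 2 Notation

The norm is Euclidean, $\hat\rho$ is the empirical measure of $x_1,\dots,x_m$, and $y_+=\max\{y,0\}$, $y_-=(-y)_+$, $\ln_+y=(\ln y)_+$. Hyperplanes are affine. A *slab of half-width $w$* is the set of points within distance $w$ of a hyperplane. Put $\Lambda_H(x):=\ln_+(1/\operatorname{dist}(x,H))$.

**Definition 2.1.** A source $\rho$ has *order-$(p,q)$ moment bound $M$* if $\mathbb E_\rho\|X-\mathbb E_\rho X\|^p\le M$, and $\mathbb E_\rho\Lambda_H(X)^q\le M$ for every hyperplane $H$.

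Up to an arbitrarily small change in $q$, the second condition is equivalent to a uniform bound on the $q$th moment of the positive part of the cost (Lemma A.1). A bounded density with finite variance has flatness moments of all orders.

**Definition 2.2.** A *mixture* $\theta=\{(\alpha_j,\mu_j,\Sigma_j)\}_j$ has at most $k$ components, positive weights summing to one, and arbitrary positive definite covariances. Its components have densities $g_j$, where

$$
\ln g_j=h_j-\tfrac12Q_j-\tfrac d2\ln2\pi,\qquad h_j:=-\tfrac12\ln\det\Sigma_j,\qquad Q_j(x):=(x-\mu_j)^\top\Sigma_j^{-1}(x-\mu_j).
$$

Set $f_\theta:=\sum_j\alpha_jg_j$ and $\phi_\theta:=\ln f_\theta$, and define

$$
L(\theta):=\mathbb E_\rho\phi_\theta,\qquad \hat L(\theta):=\mathbb E_{\hat\rho}\phi_\theta,\qquad \ell(\theta):=\max_j\ln_+\frac1{\lambda_{\min}(\Sigma_j)}.
$$

**Definition 2.3.** Let $z_{ij}:=\alpha_jg_j(x_i)/f_\theta(x_i)$. The mixture $\theta$ is a *fixed point* (of EM) if for each $j$,

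$$
m\alpha_j=\sum_iz_{ij},\qquad m\alpha_j\mu_j=\sum_iz_{ij}x_i,\qquad m\alpha_j\Sigma_j=\sum_iz_{ij}(x_i-\mu_j)(x_i-\mu_j)^\top .
$$

Let $\mathcal E_{d+1}$ be the set of all fixed points. For integers $s\ge d+2$, let $\mathcal E_s$ contain those with $m\alpha_j\ge s-1/2$ for every $j$, so that each component's size rounds to at least $s$. Put

$$
\Delta_s:=\sup_{\theta\in\mathcal E_s}|\hat L(\theta)-L(\theta)|.
$$

A *local maximum* is a local maximum of $\hat L$ among mixtures with the same number of components. The displayed equations are the stationarity conditions for $\hat L$ [10], so every local maximum is a fixed point.

**Definition 2.4.** For a set $S$ of more than $d$ sample indices, let $\mu_S$ and $\Sigma_S$ be the mean and covariance of the uniform distribution on those points. Let $Q_S$ be the corresponding quadratic form, and $h(S):=-\frac12\ln\det\Sigma_S$. The *gain* of the sample is

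$$
G_s:=\max\{|S|\,h(S)_+ : s\le|S|\le\ln m\}.
$$

Throughout, $k\ge2$, $s\ge d+1$, $p>2$, $q>1$, and every source has order-$(p,q)$ moment bound $M$. The exponent $\beta$ is any fixed number with

$$
\max\{1/2,\,2/p\}\le\beta<1\qquad\text{and}\qquad\beta>1/q. \tag{2.5}
$$

Fix also $\gamma:=(\beta+1/q)/2$ and the *clamping height* $\tau:=\lceil2dm^\gamma\rceil$.

The letter $C$ denotes positive constants which may change between occurrences. They depend only on $d,k,s,p,q,M,\beta$, the failure probability $\delta$, and the reference score $c$ when one is present. The sample size is always assumed to exceed such a constant.

## 3 Deviations at Fixed Points of EM

The simplest statement concerns all fixed points, with no screening by size.

**Corollary 3.1.** Let $b:=\max\{1/2,\,2/p,\,(d+1)/q\}$. For every source, $\Delta_{d+1}\le Cm^{b-1}$ with probability at least $1-\delta$. Conversely, if $M\ge M_0(d,p,q)$, then for each large $m$ some source has $\Delta_{d+1}\ge m^{b-1}/C$ with probability at least $1/2$.

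This is the case $s=d+1$ of Theorem 5.1. It involves neither spectrum bounds nor a reference score. Both directions come from the following theorem, which holds source by source.

**Theorem 3.2.** With probability at least $1-\delta$, the following hold.

1. Every $\theta\in\mathcal E_s$ satisfies
$$-Cm^\beta\le m\big(\hat L(\theta)-L(\theta)\big)\le(k-1)G_s+Cm^\beta .$$
2. If $G_s\ge m^\beta$, then $\mathcal E_s$ contains a two-component local maximum $\theta$ with $L(\theta)\ge-C$ and
$$m\big(\hat L(\theta)-L(\theta)\big)\ge G_s-Cm^\beta .$$

In particular, $|\Delta_s-G_s/m|\le Cm^{\beta-1}$ when $k=2$.

Consequently, for any $k\ge2$ and any one source, $\Delta_s\to0$ in probability if and only if $G_s/m\to0$ in probability.

### 3.1 Localization via a Bracket and a Clamp

Let $K(\theta)$ be the least $K\ge1$ for which the lower bracket $\phi_\theta(x)\ge-K(1+\|x-\mathbb E_\rho X\|^2)$ holds everywhere. Let

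$$
R(\theta):=\sum_{i=1}^m(\phi_\theta(x_i)-\tau)_+
$$

be the part of the sample score which lies above the clamp.

**Lemma 3.3.** Fix a real $c$. With probability at least $1-\delta$, every mixture $\theta$ satisfies the following.

1. $|m(\hat L(\theta)-L(\theta))-R(\theta)|\le CK(\theta)m^\beta$.
2. If $\theta$ is a fixed point or $L(\theta)\ge c$, then $K(\theta)\le C$. If $\hat L(\theta)\ge c$, then $K(\theta)\le C(1+R(\theta)/m)$.
3. $R(\theta)\le C\ell(\theta)$.

Theorem 3.2 thereby becomes a statement about $R$, and is proved in three steps.

1. At a fixed point, each component has at least $s$ sample points within polynomial Mahalanobis distance. Their covariance determinant is at most polynomially larger than that of the component. Hence each component contributes at most $G_s$ to $R$.
2. Conversely, take a set attaining $G_s$ and let it absorb points which are close in its own Mahalanobis distance. Very thin slabs hold only boundedly many points, so this soon ends with an isolated set which is almost as flat.
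3. Fit one Gaussian to that set and one to its complement. Near this mixture, the total log likelihood is within $1/2$ of the log likelihood with labels fixed. This traps a local maximum.

## 4 Interlude: Lowering the Floor

Lemma 3.3 also settles the role of the spectrum bounds in the formulation of [1], where every mixture beating a reference score is allowed. (As in the proofs there, beating $c$ means having log likelihood at least $c$.) This formulation covers EM stopped after any number of steps.

**Proposition 4.1.** Fix a real $c$. With probability at least $1-\delta$, every mixture with $\max\{L(\theta),\hat L(\theta)\}\ge c$ satisfies

$$
|\hat L(\theta)-L(\theta)|\le C\left(m^{\beta-1}+\frac{\ell(\theta)}m\right).
$$

Moreover, for every $\sigma_1\in(0,1]$, some two-component mixture with spectrum in $[\sigma_1,1]$ and $L(\theta)\ge-\ln2-\frac d2\ln2\pi-\frac12M^{2/p}$ has

$$
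\hat L(\theta)-L(\theta)\ge\frac{d\ln(1/\sigma_1)}{2m}-Cm^{\beta-1}.
$$

For example, let $p\ge4$ and $q>2$, so that $\beta=1/2$ is allowed, and let $c$ be low enough to admit these mixtures. Then the rate $m^{-1/2}$ survives exactly when $\ln(1/\sigma_1)=O(\sqrt m)$, and uniform convergence survives exactly when $\ln(1/\sigma_1)=o(m)$.

## 5 Sources with Many Coplanar Tuples

It remains to find how large the gain can be. Once $d$ sample points have fixed a hyperplane, each further point lies within $e^{-t}$ of it with probability at most $Mt^{-q}$. A union bound over $s$-tuples therefore permits $t$ up to the order $m^a$, where

$$
a:=\frac s{q(s-d)}.
$$

For this to be tight, a typical hyperplane through $d$ sample points must be nearly as heavy as the heaviest hyperplane. Repeated visits to one location must also not be the cause, since these take much longer to occur. Both demands can be met.

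Let $\kappa(y)$ denote $C$ when $s=d+1$, and $\exp(C\sqrt{\ln y})$ when $s\ge d+2$. It is always taken to be at least $1$.

**Theorem 5.1.** Let $b:=\max\{1/2,\,2/p,\,a\}$. There is $M_0=M_0(d,s,p,q)$ for which the following hold.

1. For every source, $\Delta_s\le Cm^{b-1}$ with probability at least $1-\delta$.
2. If $M\ge M_0$, then for each large $m$ some source has $\Delta_s\ge m^{b-1}/\kappa(m)$ with probability at least $1/2$.
3. If $M\ge M_0$ and $a>\max\{1/2,2/p\}$, there is a single source, with a density supported in $[-2,2]^d$, with the following property. With probability tending to one, $\mathcal E_s$ contains a two-component local maximum with $L(\theta)\ge-C$ and $\hat L(\theta)-L(\theta)\ge m^{a-1-o(1)}$.

The hard sources are obtained by placing tiny balls on the following configurations.

**Lemma 5.2.** Let $N_0$ be a large integer and $\kappa:=\kappa(N_0)$. There are $N\in[N_0,\kappa N_0]$, points $v_1,\dots,v_N\in[-1,1]^d$ (not necessarily distinct), and a family $\mathcal A\subseteq[N]^s$ such that:

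1. the points indexed by any tuple of $\mathcal A$ lie on a hyperplane;
2. a tuple of $\mathcal A$ is determined by any $d$ of its coordinates;
3. $|\mathcal A|\ge N^d/\kappa$;
4. for each hyperplane $H$, at most $\kappa$ indices can be deleted so that the rest satisfy $\sum_i\Lambda_H(v_i)^q\le\kappa N$.

Finally, consider the rule which keeps the best run that does not collapse. Let $\hat\theta$ be a $k$-component local maximum in $\mathcal E_s$ whose sample score is within $1/m$ of the supremum over all such. Let $L_j^*$ be the supremum of $L$ over mixtures with at most $j$ components.

**Corollary 5.3.** All limits below are in probability.

1. If $q<s/(s-d)$ and $k=2$, the source in Theorem 5.1(3) has $L_1^*<L_2^*<\infty$, yet $\hat L(\hat\theta)\to\infty$ and $(L(\hat\theta)-L_1^*)_+\to0$.
2. If $q\ge s/(s-d)$, then $\Delta_s\to0$ for every source. If in addition $L_k^*>L_{k-1}^*$, then $L(\hat\theta)\to L_k^*$.

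In both claims about $\hat\theta$, it exists with probability tending to one.

Thus below the threshold the selected mixture appears arbitrarily good, while in truth it is asymptotically no better than one Gaussian. The second part shows that the threshold in this counterexample cannot be raised.

## References

[1] M. Telgarsky and S. Dasgupta. Moment-based uniform deviation bounds for $k$-means and friends. *NIPS*, 2013. arXiv:1311.1903.

[2] R. O. Duda, P. E. Hart, and D. G. Stork. *Pattern Classification*, 2nd edition, Chapter 10. Wiley, 2001.

[3] J. Chen and X. Tan. Inference for multivariate normal mixtures. *J. Multivariate Anal.* 100, 2009. arXiv:0805.3906.

[4] D. Pollard. Strong consistency of $k$-means clustering. *Ann. Statist.* 9, 1981.

[5] O. Bachem, M. Lucic, S. H. Hassani, and A. Krause. Uniform deviation bounds for unbounded loss functions like $k$-means. arXiv:1702.08249, 2017.

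[6] Y. Klochkov, A. Kroshnin, and N. Zhivotovskiy. Robust $k$-means clustering for distributions with two moments. *Ann. Statist.* 49, 2021.

[7] N. E. Day. Estimating the components of a mixture of normal distributions. *Biometrika* 56, 1969.

[8] G. McLachlan and D. Peel. *Finite Mixture Models*, Chapter 3. Wiley, 2000.

[9] R. J. Hathaway. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.* 13, 1985.

[10] R. A. Redner and H. F. Walker. Mixture densities, maximum likelihood and the EM algorithm. *SIAM Review* 26, 1984.

[11] K. Tanaka and A. Takemura. Strong consistency of MLE for finite mixtures of location-scale distributions when the scale parameters are exponentially small. arXiv:math/0605148, 2006.

[12] C. Biernacki and S. Chrétien. Degeneracy in the maximum likelihood estimation of univariate Gaussian mixtures with EM. *Statist. Probab. Lett.* 61, 2003.

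[13] C. Améndola, M. Drton, and B. Sturmfels. Maximum likelihood estimates for Gaussian mixtures are transcendental. arXiv:1508.06958, 2015.

[14] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NIPS*, 2016.

[15] S. A. Burr, B. Grünbaum, and N. J. A. Sloane. The orchard problem. *Geom. Dedicata* 2, 1974.

[16] A. Lin and K. Swanepoel. On sets defining few ordinary hyperplanes. *Discrete Analysis*, 2020.

[17] J. Solymosi and M. Stojaković. Many collinear $k$-tuples with no $k+1$ collinear points. *Discrete Comput. Geom.* 50, 2013.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 2014.

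[20] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[21] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 1992.

## A Moment Bounds

All definitions are translation invariant, so Appendices A–C assume $\mathbb E_\rho X=0$. For a component $j$, let $H_j$ be the hyperplane through $\mu_j$ normal to an eigenvector for $\lambda_{\min}(\Sigma_j)$. Then $Q_j(x)\ge\operatorname{dist}(x,H_j)^2/\lambda_{\min}(\Sigma_j)$.

**Lemma A.1.** Every component satisfies $\ln g_j\le\frac d2\ln d+d\Lambda_{H_j}$, and hence $\mathbb E_\rho(\phi_\theta)_+^q\le C$ for all $\theta$. Conversely, if a distribution has finite variance and $\mathbb E(\ln g)_+^q$ is bounded over Gaussian densities $g$, then $\sup_H\mathbb E\Lambda_H^{q'}<\infty$ for every $0<q'<q$.

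*Proof.* With $\lambda=\lambda_{\min}(\Sigma_j)$ and $y=\operatorname{dist}(x,H_j)$, maximizing over $\lambda$ gives
$$g_j(x)\le\lambda^{-d/2}e^{-y^2/2\lambda}\le(d/y^2)^{d/2}.$$
The moment bound follows from $\phi_\theta\le\max_j\ln g_j$.

For the converse, center $g$ at the projection of the origin on $H$, with standard deviation $e^{-t}$ across $H$ and $e^{t/2d}$ along it. Then $\ln g(x)\ge t/2-O(1)$ whenever $\Lambda_H(x)\ge t$ and $\|x\|\le e^{t/2d}$. By Markov's inequality, $\Pr[\Lambda_H\ge t]=O(t^{-q}+e^{-t/d})$ uniformly in $H$. ∎

**Lemma A.2.** Let $n>d$ and $t>0$. The probability that some slab of half-width $e^{-t}/(d+1)$ contains $n$ sample points is at most $m^nt^{-q(n-d)}\varepsilon_n(t)$. Here $\varepsilon_n(t)\le M^{n-d}$, and for each fixed source $\varepsilon_n(t)\to0$ as $t\to\infty$.

*Proof.* Hyperplanes are $\rho$-null, so almost surely any $d$ sample points span a hyperplane.

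Let $n$ points lie within $w$ of a hyperplane, and project them onto it. Among the projections, choose a simplex of maximal volume within their affine hull. It has at most $d$ vertices. By Cramer's rule, every projection is an affine combination of these vertices with coefficients in $[-1,1]$. The same combination of the unprojected points is within $(d+1)w$ of the corresponding sample point. So all $n$ points are within $(d+1)w$ of the hyperplane spanned by some $d$ of them.

Take a union bound over the at most $m^n$ choices of indices, and condition on the $d$ spanning points. This gives the claim with
$$\varepsilon_n(t):=\mathbb E\big[(t^q\rho(\Lambda_H\ge t))^{n-d}\big],$$
where $H$ is spanned by $x_1,\dots,x_d$. For each $H$, the quantity $t^q\rho(\Lambda_H\ge t)$ is at most $M$ and tends to zero, so bounded convergence applies. ∎

The next proof uses three published facts. Let $\mathcal F$ be a suitably measurable class whose subgraphs have finite VC dimension, and let $Z:=\sup_{\psi\in\mathcal F}|\mathbb E_{\hat\rho}\psi-\mathbb E_\rho\psi|$. The constants in the first two facts depend only on that dimension.

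- **(V1)** If $|\psi|\le F$ for all $\psi$, then $\mathbb EZ\le C\sqrt{\mathbb E_\rho F^2/m}$ [18, Theorems 2.6.7 and 2.14.1].
- **(V2)** If $|\psi|\le1$ and $\mathbb E_\rho\psi^2\le v\le1$ for all $\psi$, then $\mathbb EZ\le C\sqrt{v\ln(e/v)/m}+C\ln(e/v)/m$ [19, Corollary 5.1].
- **(V3)** A family of sets defined by one formula over $(\mathbb R,+,\cdot,<,\exp)$, as its parameters vary, has finite VC dimension [20, 21].

By (V3), the first two facts apply to every subclass of the functions
$$x\mapsto\min\{(u_1\phi_\theta(x)-u_2)_+,\,u_3\},$$
with $\theta,u_1,u_2,u_3$ free, and the constants depend only on $d$ and $k$. These functions are continuous in their parameters, which settles measurability.

**Lemma A.3.** There are constants $w_0>0$ and $r\in\mathbb N$ such that, with probability at least $1-\delta$, the following hold.

- **(E1)** $\mathbb E_{\hat\rho}\|X\|^2\le C$, and so $\max_i\|x_i\|^2\le Cm$.
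- **(E2)** Each slab of half-width $w_0$ has mass at most $1/(4k)$ under both $\rho$ and $\hat\rho$.
- **(E3)** Each slab of half-width $\exp(-m^\gamma)$ contains at most $r$ sample points. Each slab of half-width $\exp(-m^{d+1})$ contains at most $d$.
- **(E4)** For all $\theta$, $\;|(\mathbb E_{\hat\rho}-\mathbb E_\rho)\min\{(\phi_\theta)_+,\tau\}|\le Cm^{\beta-1}$.
- **(E5)** For all $\theta$, $\;|(\mathbb E_{\hat\rho}-\mathbb E_\rho)(\phi_\theta)_-|\le CK(\theta)m^{\beta-1}$.

*Proof.* Each item is allowed failure probability $\delta/5$. Item (E1) is Markov's inequality. For (E2), choose $w_0<1$ with $M/\ln^q(1/w_0)\le1/(8k)$, and apply (V1) to indicators of slabs.

For (E3), Lemma A.2 bounds the two failure probabilities by $Cm^{r+1-\gamma q(r+1-d)}$ and $Cm^{(d+1)(1-q)}$. Since $\gamma q>1$ and $q>1$, both tend to zero once $r$ is a large enough constant.

For (E4), write
$$\min\{(\phi_\theta)_+,\tau\}=\sum_{n=1}^\tau\min\{(\phi_\theta-n+1)_+,1\}.$$
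By Lemma A.1, the $n$th summand has second moment at most $\min\{1,Cn^{-q}\}$. By (V2), the expected supremum of the deviation is at most

$$
\frac C{\sqrt m}\sum_{n=1}^\tau n^{-q/2}\sqrt{\ln(en)}+\frac{C\tau\ln m}m .
$$

If $q>2$, the sum is bounded. If $q\le2$, the sum is at most $C\tau^{1-q/2}\ln^2m$, which is at most $C\tau m^{-1/2}\ln^2m$ because $\tau^q\ge m$. As $\tau\ln^2m\le Cm^\beta$ and $\beta\ge1/2$, the display is at most $Cm^{\beta-1}$ in both cases. Markov's inequality gives (E4).

For (E5), the functions $\psi=(\phi_\theta)_-/K(\theta)$ lie between $0$ and $F:=1+\|x\|^2$. By (2.5), $1<1/\beta\le\min\{2,p/2\}$, so $\mathbb E_\rho F^{1/\beta}\le C$. With $u:=m^\beta$, it follows that

$$
\mathbb E_\rho\min\{F,u\}^2\le Cu^{2-1/\beta}=Cm^{2\beta-1},\qquad \mathbb E_\rho(F-u)_+\le Cu^{1-1/\beta}=Cm^{\beta-1}.
$$

Apply (V1) to the functions $\min\{\psi,u\}$, bound the remainders by $(F-u)_+$, and use Markov's inequality. ∎

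Appendices B and C are deterministic consequences of (E1)–(E5). One consequence is used repeatedly. The points of a set $S$ with $|S|>d$ lie in a slab of half-width

$$
\sqrt{m\lambda_{\min}(\Sigma_S)}\le\sqrt m\,e^{-h(S)/d}. \tag{A.4}
$$

Hence, by (E3),

$$
h(S)\le2dm^{d+1}\ \text{ always},\qquad\text{and}\qquad h(S)\ge\tau\ \Longrightarrow\ |S|\le r. \tag{A.5}
$$

## B Deferred Material from Section 3

### B.1 Proof of Lemma 3.3

The first step locates a well-placed component. In [1] this relies on the spectrum bounds, whose role is taken here by (E2).

**Lemma B.1.** Let $\nu\in\{\rho,\hat\rho\}$ and $B:=1+\mathbb E_\nu(\phi_\theta)_-$. Some component $j$ satisfies $\ln(\alpha_jg_j(x))\ge-CB(1+\|x\|^2)$ for all $x$. In particular $K(\theta)\le CB$. The case $\nu=\rho$ does not involve the sample.

*Proof.* By Markov's inequality, the set where $\|x\|\le C$ and $\phi_\theta(x)\ge-4B$ has $\nu$-mass at least $1/2$. At each of its points, some component has $\ln(\alpha_jg_j)\ge-4B-\ln k$. One index $j$ does so on mass at least $1/(2k)$. By (E2), it does so at a point $x_0$ with $\|x_0\|\le C$ and $\operatorname{dist}(x_0,H_j)>w_0$.

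Writing $\lambda=\lambda_{\min}(\Sigma_j)$ and using $h_j\le\frac d2\ln(1/\lambda)$,

$$
w_0^2/\lambda\le Q_j(x_0)\le CB+d\ln(1/\lambda).
$$

Thus $1/\lambda\le CB$ and $Q_j(x_0)\le CB$. For every $x$,

$$
-\ln(\alpha_jg_j(x))\le-\ln(\alpha_jg_j(x_0))+\tfrac12Q_j(x)\le CB+Q_j(x_0)+\frac{\|x-x_0\|^2}\lambda\le CB(1+\|x\|^2).\qquad∎
$$

*Proof of Lemma 3.3.* (1) Decompose
$$\phi_\theta=\min\{(\phi_\theta)_+,\tau\}-(\phi_\theta)_-+(\phi_\theta-\tau)_+.$$
The first two terms are handled by (E4) and (E5). The third has sample total $R(\theta)$, and Lemma A.1 gives $m\,\mathbb E_\rho(\phi_\theta-\tau)_+\le Cm\tau^{1-q}\le C\tau\le Cm^\beta$.

(2) By Lemma B.1, it suffices to bound a mean of $(\phi_\theta)_-$. If $L(\theta)\ge c$, then $\mathbb E_\rho(\phi_\theta)_-\le\mathbb E_\rho(\phi_\theta)_+-c\le C$. If $\hat L(\theta)\ge c$, then (E4) similarly gives $\mathbb E_{\hat\rho}(\phi_\theta)_-\le C+R(\theta)/m$.

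Now let $\theta$ be a fixed point. For all $i$ and $j$, since $\ln\det(2\pi\Sigma_j)\le2\pi\operatorname{tr}\Sigma_j$,

$$
\phi_\theta(x_i)_-\le\ln(1/\alpha_j)+\pi\operatorname{tr}\Sigma_j+\tfrac12Q_j(x_i).
$$

Average this with weights $z_{ij}/m$. The fixed point equations give $\sum_iz_{ij}Q_j(x_i)=dm\alpha_j$ and $\sum_j\alpha_j\operatorname{tr}\Sigma_j\le\mathbb E_{\hat\rho}\|X\|^2$. Hence
$$\mathbb E_{\hat\rho}(\phi_\theta)_-\le\ln k+\pi\,\mathbb E_{\hat\rho}\|X\|^2+d/2\le C.$$

(3) By Lemma A.1, $\phi_\theta(x)>\tau$ forces $\Lambda_{H_j}(x)\ge m^\gamma$ for some $j$. By (E3), this happens at no more than $kr$ sample points. Finally, $\phi_\theta\le d\,\ell(\theta)/2$ everywhere. ∎

### B.2 Proof of Theorem 3.2, Part 1

Let $\theta\in\mathcal E_s$ and $\ell:=\ell(\theta)$. By Lemma 3.3 and $R\ge0$, it suffices to show $R(\theta)\le(k-1)G_s$.

Since $K(\theta)\le C$, (E1) gives $\phi_\theta(x_i)\ge-Cm$ for all $i$. Set
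$$\Gamma:=C_1(m+\ell),\qquad S_j:=\{i:Q_j(x_i)\le\Gamma\}.$$
Because $\ln g_j\le d\ell/2-Q_j/2$, a large enough constant $C_1\ge4$ ensures

$$
g_j(x_i)\le e^{-\Gamma/4}\min\{1,f_\theta(x_i)\}\qquad\text{for all }i\notin S_j. \tag{B.2}
$$

*Each $S_j$ has at least $s$ elements.* The fixed point equations say that the weights $u_i:=g_j(x_i)/(mf_\theta(x_i))$ form a distribution on the sample with covariance $\Sigma_j$. If $|S_j|\le d$, take a hyperplane $H$ through $d$ sample points which include those of $S_j$. By (E1) and (B.2),

$$
e^{-\ell}\le\lambda_{\min}(\Sigma_j)\le\sum_iu_i\operatorname{dist}(x_i,H)^2\le Cm\,e^{-\Gamma/4}\le Cm\,e^{-m-\ell},
$$

which is false for large $m$. So $|S_j|\ge d+1$. If $s\ge d+2$, then also
$$s-1/2\le\sum_iz_{ij}\le|S_j|+me^{-\Gamma/4},$$
and so $|S_j|\ge s$.

*The radius $\Gamma$ is polynomial in $m$.* The points of $S_j$ lie within $\sqrt{\Gamma\lambda_{\min}(\Sigma_j)}$ of $H_j$. If $\ell>0$, apply this and (E3) to the component attaining $\ell$. The result is $\ell\le2m^{d+1}+\ln(C_1(m+\ell))$. Hence $\ell\le3m^{d+1}$ and $\ln\Gamma\le C\ln m$.

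*Tall components.* Call $j$ tall if $h_j>\tau$. In that case $S_j$ lies in a slab of half-width $\sqrt\Gamma e^{-\tau/d}\le\exp(-m^\gamma)$, so $s\le|S_j|\le r\le\ln m$. The trace of $\Sigma_j^{-1}\Sigma_{S_j}$ is at most the average of $Q_j$ over $S_j$, which is at most $\Gamma$. Therefore
$$h(S_j)\ge h_j-\tfrac d2\ln\Gamma\ge h_j-\tau.$$
Using $\phi_\theta\le\max_j\ln g_j$, $\ln g_j\le h_j$ and (B.2),

$$
R(\theta)\le\sum_j\sum_i(\ln g_j(x_i)-\tau)_+\le\sum_{j\text{ tall}}|S_j|(h_j-\tau)\le\sum_{j\text{ tall}}|S_j|\,h(S_j).
$$

Each term on the right is at most $G_s$. Every index $i$ belongs to some $S_j$, by (B.2) and $\max_jg_j\ge f_\theta$. As $m>kr$, some component is not tall, and so there are at most $k-1$ terms. ∎

### B.3 Proof of Theorem 3.2, Part 2

*Isolating a flat set.* Let $S_0$ attain $G_s\ge m^\beta$, so that $h(S_0)\ge m^\beta/\ln m$. Start from $S=S_0$. While some $i\notin S$ has $Q_S(x_i)\le m^{d+2}$, add it to $S$.

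With $y=x_i-\mu_S$, one has $yy^\top\preceq Q_S(x_i)\Sigma_S$, and thus

$$
\Sigma_{S\cup\{i\}}\preceq\frac{|S|\Sigma_S+yy^\top}{|S|+1}\preceq m^{d+2}\,\Sigma_S .
$$

Each addition therefore lowers $h(S)$ by at most $C\ln m$. Through the first $r$ additions, $h(S)\ge m^\beta/\ln m-C\ln m\ge\tau$, so $|S|\le r$ by (A.5). Hence the process stops after fewer than $r$ additions, at a set $S_1\supseteq S_0$ with

$$
|S_1|\le r,\qquad h(S_1)\ge h(S_0)-C\ln m\ge\tau,\qquad Q_{S_1}(x_i)>m^{d+2}\ \text{ for }i\notin S_1. \tag{B.3}
$$

Let $S_2$ be the complement of $S_1$. By (E2), at least $m/2$ of its points are farther than $w_0$ from any given hyperplane, so $\lambda_{\min}(\Sigma_{S_2})\ge w_0^2/2$. By (E1), $\|\mu_{S_2}\|^2+\operatorname{tr}\Sigma_{S_2}\le C$. Thus

$$
|h(S_2)|\le C,\qquad Q_{S_2}(x)\le C(1+\|x\|^2). \tag{B.4}
$$

*The likelihood with labels fixed.* For a two-component mixture, put
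$$J(\theta):=\sum_{j=1}^2\sum_{i\in S_j}\ln(\alpha_jg_j(x_i)).$$
Let $\theta^0$ have components $(|S_j|/m,\mu_{S_j},\Sigma_{S_j})$. Write $\chi(t):=t-1-\ln t\ge0$, and let $t_{j1},\dots,t_{jd}$ be the eigenvalues of $\Sigma_j^{-1}\Sigma_{S_j}$. The average of $Q_j$ over $S_j$ is $\sum_lt_{jl}+Q_j(\mu_{S_j})$, and the weights sum to one. This yields the identity

$$
J(\theta^0)-J(\theta)=\sum_{j=1}^2|S_j|\left(\chi\Big(\frac{m\alpha_j}{|S_j|}\Big)+\frac12\sum_{l=1}^d\chi(t_{jl})+\frac12Q_j(\mu_{S_j})\right).
$$

Let $U:=\{\theta:J(\theta)\ge J(\theta^0)-1\}$. On $U$, every argument of $\chi$ above lies in $[e^{-3},5]$, and $Q_j(\mu_{S_j})\le2$. So $U$ is a compact subset of the parameter space, and on it

$$
\alpha_j\ge\frac{e^{-3}|S_j|}m,\qquad|h_j-h(S_j)|\le\frac{3d}2,\qquad\frac{Q_{S_j}}{41}-2\le Q_j\le10\,Q_{S_j}+4 .
$$

*Trapping a local maximum.* Let $\theta\in U$. For $i\in S_1$, one has $Q_{S_1}(x_i)\le d|S_1|\le dr$, and so

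$$
\ln(\alpha_1g_1(x_i))\ge h(S_1)-C\ln m,\qquad\ln(\alpha_2g_2(x_i))\le C. \tag{B.5}
$$

For $i\in S_2$, the bounds (B.3), (B.4), (A.5) and (E1) give

$$
\ln(\alpha_2g_2(x_i))\ge-Cm,\qquad\ln(\alpha_1g_1(x_i))\le Cm^{d+1}-m^{d+2}/82 .
$$

At every sample point, the term of $f_\theta$ with the wrong label is therefore at most $1/(2m)$ times the term with the right label. Hence $J\le m\hat L\le J+1/2$ on $U$.

Let $\theta$ maximize $\hat L$ over $U$. Then
$$J(\theta)\ge m\hat L(\theta^0)-1/2\ge J(\theta^0)-1/2.$$
So $\theta$ is interior to $U$, and is a local maximum. It is thus a fixed point, and
$$m\alpha_j\ge\sum_{i\in S_j}z_{ij}\ge|S_j|\Big(1-\frac1{2m}\Big)\ge s-\frac12,$$
which places it in $\mathcal E_s$.

By (B.3) and (B.5),
$$R(\theta)\ge|S_0|\,(h(S_0)-C\ln m-\tau)\ge G_s-Cm^\beta.$$
Lemma 3.3 now gives the deviation bound. It also gives $K(\theta)\le C$, whence $L(\theta)\ge-C$. ∎

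## C Deferred Material from Section 4

*Proof of Proposition 4.1.* By the three parts of Lemma 3.3,

$$
m|\hat L(\theta)-L(\theta)|\le R(\theta)+C(1+R(\theta)/m)\,m^\beta\le C(m^\beta+\ell(\theta)).
$$

For the lower bound, take $\frac12\mathcal N(0,I)+\frac12\mathcal N(x_1,\sigma_1I)$. The first component gives $K(\theta)\le C$ and the stated bound on $L(\theta)$. The second gives $R(\theta)\ge\frac d2\ln(1/\sigma_1)-C-\tau$. Apply Lemma 3.3(1). ∎

## D Deferred Material from Section 5

### D.1 Proof of Lemma 5.2

*The case $s=d+1$.* Let $\xi(t)\in\mathbb R^d$ have coordinates $t^l$ for $l\in\{1,\dots,d+1\}\setminus\{d\}$. Take the $N=2N_0+1$ points $\xi(j/N_0)$ with $|j|\le N_0$, and let $\mathcal A$ consist of the tuples with $j_1+\dots+j_{d+1}=0$.

For such a tuple, the monic polynomial $\prod_i(t-j_i/N_0)$ has no $t^d$ term. It is therefore a nonconstant affine function of $\xi(t)$, which proves (1). Property (2) is immediate. Choosing $j_1,\dots,j_d$ freely in $[0,N_0/d]$ proves (3).

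For (4), write $\operatorname{dist}(\xi(t),H)=|P(t)|$, where $P$ has degree at most $d+1$ and some coefficient of magnitude at least $1/\sqrt d$. Let $\eta_n$ be the $n$th smallest of the $N$ distances, with $n\ge d+2$. Among the $n$ corresponding values of $t$, one can choose $d+2$ with mutual gaps at least $n/(4(d+1)N_0)$. Lagrange interpolation at these nodes bounds every coefficient of $P$ by $C\eta_n(N/n)^{d+1}$. Hence $\eta_n\ge(n/N)^{d+1}/C$. After the $d+1$ closest points are deleted, the remaining sum is at most
$$\sum_{n\le N}\big(C+C\ln(N/n)\big)^q\le CN.$$

*The case $s\ge d+2$.* Put $D:=\lceil\sqrt{\ln N_0}\,\rceil$ and $n:=\lceil N_0^{1/D}\rceil\le2e^D$. The index set is the grid $\mathcal G:=\{0,\dots,n-1\}^D$, whose size $N$ lies in $[N_0,2^DN_0]$. Let $\mathcal A$ consist of the tuples $(P(1),\dots,P(s))\in\mathcal G^s$, where $P$ is an $\mathbb R^D$-valued polynomial of degree at most $d-1$.

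Each tuple lies in an affine subspace of dimension at most $d-1$, so (1) holds after any linear map to $\mathbb R^d$. Interpolation gives (2). Taking all coefficients of $P$ to be integers in $[0,n/(ds^{d-1}))$ gives $|\mathcal A|\ge N^d(ds^{d-1})^{-dD}$, which is (3).

To choose the map, let $\Pi$ be a $d\times D$ standard Gaussian matrix. For affinely independent $y_0,\dots,y_d\in\mathcal G$, the integer matrix $Y$ with columns $y_i-y_0$ has $\det(Y^\top Y)\ge1$. By rotation invariance, $|\det(\Pi Y)|$ is distributed as $\sqrt{\det(Y^\top Y)}$ times a product of $d$ chi variables. Each chi variable is below $\epsilon$ with probability at most $\epsilon$. So
$$\Pr\big[|\det(\Pi Y)|<N^{-d(d+2)}\big]\le dN^{-(d+2)}.$$
There are at most $N^{d+1}$ such tuples. For large $N_0$, some $\Pi$ therefore avoids all these events and also has all entries of magnitude at most $N/(nD)$. Fix it, and set $v_y:=\Pi y/N\in[-1,1]^d$.

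The image of any $d+1$ affinely independent grid points now spans a simplex of volume at least $N^{-d(d+3)}/d!$. A simplex in $[-1,1]^d$ which lies within $\eta$ of a hyperplane has volume at most $C\eta$. Hence the grid points mapped within $N^{-d(d+3)-1}$ of $H$ lie in an affine subspace of dimension at most $d-1$. Such a subspace projects injectively onto some $d-1$ coordinates, so there are at most $n^{d-1}\le\kappa$ of these points. Delete them. All others have $\Lambda_H^q\le(C\ln N)^q\le\kappa$, which proves (4). ∎

### D.2 From Configurations to Sources

**Lemma D.1.** For each large $N_0$, with $\kappa=\kappa(N_0)$ as in Lemma 5.2, there is a distribution $\nu_{N_0}$ with the following properties. It has a density supported in $[-2,2]^d$, and its $q$th flatness moments are at most $C(d,q)$. If $\rho\ge\omega\nu_{N_0}$ as measures, and
$$m\omega\ge A\kappa^3N_0^{(s-d)/s}$$
for some $A\ge1$, then $G_s\ge N_0^{1/q}-C$ with probability at least $1-C/A$.

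*Proof.* Let $T:=N^{1/q}$ and $w:=e^{-T}$. Let $\nu'$ be the law of $v_I+wY$, where $I$ is uniform on $[N]$ and $Y$ is independent and uniform on the unit ball. Put
$$\nu_{N_0}:=\kappa^{-1}\nu'+(1-\kappa^{-1})\operatorname{law}(Y).$$

*Moments.* Fix a point $v$ and a hyperplane $H$, and put $H':=(H-v)/w$. Scaling gives $\Lambda_H(v+wY)\le T+\Lambda_{H'}(Y)$. If $\operatorname{dist}(v,H)\ge2w$, then $\Lambda_H(v+wY)\le\Lambda_H(v)+1$. Otherwise $T\le\Lambda_H(v)+1$. In all cases,

$$
\Lambda_H(v+wY)\le\min\{T,\Lambda_H(v)+1\}+\Lambda_{H'}(Y).
$$

The one-dimensional marginals of $Y$ have bounded densities, so $\mathbb E\Lambda_{H'}(Y)^q\le C$. By Lemma 5.2(4),
$$\mathbb E_{\nu'}\Lambda_H^q\le C(\kappa T^q/N+\kappa+1)\le C\kappa.$$
The weight $\kappa^{-1}$ cancels the last factor.

*One group of draws.* Let $n:=\lceil N^{(s-d)/s}\rceil$, so that $n\le N$ and $1\le n^sN^{d-s}\le2^s$. Take $s$ blocks of $n$ independent copies of $I$. A transversal picks one draw from each block. Let $Z$ count the transversals whose values form a tuple of $\mathcal A$. By Lemma 5.2(3),
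$$\mathbb EZ=n^s|\mathcal A|/N^s\ge1/\kappa.$$

Condition on the values of one transversal. At most $\binom sjn^{s-j}$ transversals share exactly $j$ draws with it. By Lemma 5.2(2), each is in $\mathcal A$ with conditional probability at most $N^{(d-j)_+-(s-j)}$. The product of $n^{s-j}$ and this probability is at most $2^s$ if $j\le d$, and at most $1$ if $j\ge d$. Summing over $j$ gives $\mathbb EZ^2\le4^s\,\mathbb EZ$. Therefore

$$
\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{4^s\kappa}.
$$

*Repetition.* Regard $\rho$ as a mixture giving weight $\omega/\kappa$ to $\nu'$. The number of sample points drawn from $\nu'$ is binomial with mean $m\omega/\kappa\ge A\kappa n/2$. By Chebyshev's inequality, it is at least $A\kappa n/4$ with probability at least $1-8/A$. These draws supply $\lfloor A\kappa/(4s)\rfloor$ independent groups, and the probability that every group has $Z=0$ is at most $C/A$.

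If some group has $Z>0$, then a set $S$ of $s$ sample points in $[-2,2]^d$ lies within $w$ of a hyperplane. Then $\det\Sigma_S\le Cw^2$, and so $G_s\ge h(S)\ge T-C$. ∎

### D.3 Proof of Theorem 5.1 and Corollary 3.1

Since $a>1/q$, an exponent satisfying (2.5) can be chosen with $\beta\le b$. If $a>\max\{1/2,2/p\}$, choose it with $\beta<a$.

(1) Suppose no slab of half-width $e^{-t}/(d+1)$ contains $s$ sample points. By (A.4), every $S$ with $|S|\ge s$ has $h(S)\le dt+C\ln m$. Splitting according to (A.5),

$$
G_s\le\tau\ln m+r(dt+C\ln m)\le rdt+Cm^\beta. \tag{D.2}
$$

For $t=Cm^a$, Lemma A.2 shows that the supposition fails with probability at most $\delta/2$. Apply Theorem 3.2(1) with failure probability $\delta/2$.

(2) Suppose first that $a>\max\{1/2,2/p\}$. Let $\bar\kappa$ be the value of $\kappa(m^s)$ from Lemma 5.2. Apply Lemma D.1 with a large constant $A$ and

$$
\rho=\nu_{N_0},\qquad\omega=1,\qquad N_0=\big\lfloor(m/(A\bar\kappa^3))^{s/(s-d)}\big\rfloor .
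$$

With probability at least $3/4$, this gives $G_s\ge m^a/\kappa(m)$, which is of larger order than $m^\beta$. Theorem 3.2(2) with $\delta=1/4$ completes this case. The ordinary moments are bounded because the support is.

In the remaining cases $b=\max\{1/2,2/p\}$. Use the single Gaussian with the sample mean $\hat\mu$ and sample covariance $\hat\Sigma$, which belongs to $\mathcal E_s$. If $\rho$ has mean zero and covariance $vI$, its deviation satisfies

$$
2(\hat L-L)=v\operatorname{tr}\hat\Sigma^{-1}+\hat\mu^\top\hat\Sigma^{-1}\hat\mu-d .
$$

For $\rho=\mathcal N(0,I)$, the right side is $d-\mathbb E_{\hat\rho}\|X\|^2+O_P(1/m)$. The central limit theorem then settles $b=1/2$.

For $p<4$, take $\rho=(1-\epsilon)\mathcal N(0,I)+\epsilon\mathcal N(0,m^{2/p}I)$ with $\epsilon=1/(4m)$. Its moment bounds do not depend on $m$, and $v=1+\epsilon(m^{2/p}-1)$. With probability at least $3/4$ the second component is never drawn. Conditionally on this, the sample is standard Gaussian, and the right side is $\frac d4m^{2/p-1}+O_P(m^{-1/2})$. This settles $b=2/p$.

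(3) Let $\rho:=\sum_{l\ge l_0}\omega_l\nu_{2^l}$, with $l_0$ a large constant and $\omega_l\propto l^{-2}$. The support and flatness bounds pass to this mixture. Given $m$, take the largest $l$ with
$$2^{l(s-d)/s}\le \frac m{\bar\kappa^3\ln^3m}.$$
Then $\omega_l\ge1/(C\ln^2m)$, so Lemma D.1 applies with $A=(\ln m)/C$. Hence $G_s\ge m^{a-o(1)}$ with probability tending to one.

Theorem 3.2(2) applies for every fixed $\delta$, and its error $Cm^\beta$ is eventually below half of this bound. This gives the claimed deviation. The bound $L(\theta)\ge-C$ uses only (E1) and (E2), whose constants can be taken independent of $\delta$ because the support is bounded.

Corollary 3.1 consists of parts (1) and (2) with $s=d+1$. ∎

### D.4 Proof of Corollary 5.3

By Lemma A.1, each $L_j^*$ is finite. The following compactness statement is the analog of a step in [4].

**Lemma D.3.** If $c>L_{k-1}^*$, then $U_c:=\{\theta:L(\theta)\ge c\}$ is a compact subset of the $k$-component parameter space.

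*Proof.* The function $L$ is continuous by dominated convergence, so $U_c$ is closed. Suppose a sequence in $U_c$ has no convergent subsequence. After passing to a subsequence, some fixed component $j$ behaves in one of two ways.

- Its least eigenvalue $\lambda$ tends to $0$. Then $g_j\to0$ uniformly outside a slab of half-width $\lambda^{1/4}$, and the mass of that slab tends to $0$.
- Its least eigenvalue stays bounded below, while $\alpha_j\to0$, or $\det\Sigma_j\to\infty$, or $\Sigma_j$ stays bounded and $\|\mu_j\|\to\infty$. Then $\alpha_jg_j\to0$ pointwise.

In both cases $\alpha_jg_j\to0$ in $\rho$-probability.

On $U_c$ one has $\mathbb E_\rho(\phi_\theta)_-\le C$. By Lemma B.1, some weighted component is at least $\exp(-C(1+\|x-\mathbb E_\rho X\|^2))$ everywhere, and eventually it is not the $j$th. Put $f':=f_\theta-\alpha_jg_j$. Then $\ln(f_\theta/f')\to0$ in $\rho$-probability, and

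$$
0\le\ln(f_\theta/f')\le(\phi_\theta)_++C(1+\|x-\mathbb E_\rho X\|^2).
$$

The right side is uniformly integrable by Lemma A.1. Hence
$$L(\theta)\le\mathbb E_\rho\ln f'+o(1)\le L_{k-1}^*+o(1),$$
which contradicts $L(\theta)\ge c$. ∎

*Proof of Corollary 5.3.* (1) Here $a>1$. By Theorem 5.1(3), the supremum defining $\hat\theta$ is over a nonempty set with probability tending to one, and it diverges. By Theorem 3.2(1), it is finite with probability tending to one. So $\hat\theta$ exists and $\hat L(\hat\theta)\to\infty$.

For any $c>L_1^*$, Lemma D.3 shows that $\ell$ is bounded on $U_c$. Since $\hat L\le d\ell/2$, the sample score is bounded on $U_c$ as well. Thus $L(\hat\theta)<c$ with probability tending to one.

It remains to check $L_2^*>L_1^*$. Let $g^*$ be the best single Gaussian, and let $\varrho$ be the density of $\rho$. As $\varrho$ has compact support, $\varrho/g^*$ is integrable and exceeds $1$ on a set of positive measure. A narrow Gaussian $g$ centered at a Lebesgue point of $\varrho/g^*$ in that set has $\mathbb E_\rho[g/g^*]>1$. The map $\epsilon\mapsto\mathbb E_\rho\ln((1-\epsilon)g^*+\epsilon g)$ then has positive derivative at $0$.

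(2) Fix $\epsilon>0$ and put $t=\epsilon m$. Since $q(s-d)\ge s$ and $\varepsilon_s(t)\to0$, Lemma A.2 shows that the supposition behind (D.2) holds with probability tending to one. As $\epsilon$ and $\delta$ are arbitrary, $G_s/m\to0$. Theorem 3.2(1) gives $\Delta_s\to0$.

Now take $c\in(L_{k-1}^*,L_k^*)$. By Lemma D.3 and Proposition 4.1, $\sup_{U_c}|\hat L-L|\to0$. A maximizer of $\hat L$ over $U_c$ therefore has population score tending to $L_k^*>c$. With probability tending to one it is interior to $U_c$, and so is a local maximum. The weights are bounded below on $U_c$, so it belongs to $\mathcal E_s$ for large $m$. Hence $\hat\theta$ exists with probability tending to one, and

$$
L(\hat\theta)\ge\hat L(\hat\theta)-\Delta_s\ge L_k^*-o_P(1).\qquad∎
$$
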